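# THE PRICE OF ε-FEASIBILITY IN CAUSAL ROUNDING FOR CONSTRAINED MIXED-INTEGER OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rounding of relaxed controls for problems with $d$ binary controls and $m$ pointwise constraints that are affine in these controls. The constraint coefficients lie in $[-1,1]$ and may change arbitrarily between grid intervals. We ask for the smallest integrated control error, in units of the mesh size and uniformly in the number of intervals, that a deterministic causal scheme can guarantee if it may violate the constraints by $\varepsilon$. For one constraint and fixed $0<\varepsilon<\frac12$, the answer is $d^{2/\varepsilon+\mathcal O(1)}$. For a fixed number $m$ of constraints, it grows polynomially in $d$ with an exponent of order $\varepsilon^{-m}$. For $\varepsilon=0$, it equals $3^{d-1}/2$. In comparison, the constant of the sum-up rounding scheme of Kirches, Lenders, and Manns is at least $4^d/8$. Our lower bounds hold even if the constraints are known in advance. The upper bound for $\varepsilon>0$ comes from a new rounding scheme.

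**Key words.** Mixed-Integer Optimal Control, Vanishing Constraints, Sum-Up Rounding, Lower Bounds, Steinitz Lemma

**AMS subject classifications.** 49M25, 90C10, 93C30, 68W27

## 1. Introduction

The subject of this article is the class of mixed-integer optimal control problems

$$
\text{(P)}\qquad\left\{\begin{array}{lll}
\min\limits_{x,v} & \phi(x(T)) &\\
\text{s.t.} & \dot x(t)=f_0(x(t))+F(x(t))\,v(t), \quad x(0)=x^0,&\\
& 0\le b(t,x(t))-A(t,x(t))\,v(t) & \text{a.e. } t\in[0,T],\\
& v(t)\in\Omega:=\{0,1\}^d & \text{a.e. } t\in[0,T].
\end{array}\right.
$$

The matrix $A$ has $m$ rows and is scaled to have entries in $[-1,1]$.

Kirches, Lenders, and Manns [12] relax such problems by partial outer convexification. Each of the $|\Omega|=2^d$ modes receives a multiplier, which must vanish wherever the mode is infeasible. Their scheme SUR-SOS-VC rounds these multipliers on a grid of mesh size $\bar\Delta$. It is *causal*, in that no decision depends on later intervals. It keeps the integrated deviation of every multiplier within $\mathcal O(|\Omega|)\bar\Delta$, and an example in [12] shows that this order is attained.

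The state error in (P) is governed by the integrated error of $v$ itself, cf. [14]. Without the constraint, each component of $v$ can be rounded separately with error $\bar\Delta/2$. With the constraint, the guarantee obtained from [12] is exponential in $d$. Since [12] aims at $\varepsilon$-feasible controls, it is natural to ask how much of this loss a tolerance $\varepsilon$ can remove.

The deviation of the multipliers is well understood. The constant for SUR-SOS-VC was sharpened in [13]. The same rounding task is known as the carpool problem [2], where the optimal deterministic online constant is $(|\Omega|-1)/2$, see [7]. Its dependence on the number of intervals was determined in [3]. Noncausal rounding on equidistant grids is treated in [6, 16].

Two further lines of work measure errors in $\mathbb R^d$. Bárány [4] showed that the online signing of vectors from a finite set is governed by the zonotope they generate. This is the closest predecessor of our lower bounds. Boundedness of the error of greedy schemes, for finitely many feasible sets or directions, is studied in [1, 5, 8]. To our knowledge, the dependence of the optimal error on a feasibility tolerance has not been determined in this setting.

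**Contributions.** Let $E(d,m,\varepsilon)$ be the best error constant of a deterministic causal scheme with tolerance $\varepsilon$, as in Definition 2.2.

- *Lower bounds:* In Section 3 we construct constraints for which, if $0<\varepsilon<\frac12$, the error of every such scheme grows at least like a power of $d$ with exponent of order $\varepsilon^{-m}$. For $m=1$ the exponent is $2\lceil1/\varepsilon\rceil-4$.
- *A rounding scheme:* In Sections 4 and 5 we give a scheme whose exponent has the same order for fixed $m$. For $m=1$ its constant is $\mathcal O(d^{\lceil2/\varepsilon\rceil+2}\log d)$. Any fixed positive tolerance thus reduces the error from polynomial to polylogarithmic in $|\Omega|$.
- *Exact feasibility:* In Section 6 we show that $E(d,m,0)=3^{d-1}/2$, and that SUR-SOS-VC misses even this value by an exponential factor. This endpoint case is an adaptation of ideas from [2, 4].

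Section 7 summarizes the results and their limitations.

**Notation.** We write $\mathbf 1$ for the all-ones vector and $\mathbf 1^i$ for the $i$-th unit vector. The support function of a compact set $K$ is $h_K(\xi):=\max_{x\in K}\langle\xi,x\rangle$. Throughout, $d\ge2$ and $m\ge1$.

## 2. The Discretized Problem

**Definition 2.1 (Rounding Instance).** An instance consists of finitely many intervals $j=1,\dots,N$. Interval $j$ has a length $0<\Delta_j\le\bar\Delta$ and data $A_j\in[-1,1]^{m\times d}$, $b_j\in\mathbb R^m$, which define

$$
S_j:=\{v\in\Omega\mid A_jv\le b_j\}\neq\emptyset,\qquad S_j^\varepsilon:=\{v\in\Omega\mid A_jv\le b_j+\varepsilon\mathbf 1\}.
$$

It also carries a probability vector $\alpha_j$ on $S_j$, with mean $p_j:=\sum_{w\in S_j}\alpha_{j,w}w$.

**Definition 2.2 (Optimal Error Constant).** A *causal scheme with tolerance* $\varepsilon\ge0$ selects $v_j\in S_j^\varepsilon$ as a function of $\bar\Delta$ and the data of intervals $1,\dots,j$. Its errors are

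$$
e_n:=\sum_{j=1}^n\Delta_j(p_j-v_j).
$$

We denote by $E(d,m,\varepsilon)$ the infimum of all $C$ for which some such scheme guarantees $\|e_n\|_\infty\le C\bar\Delta$ for all instances and all $n$.

Instances arise from a feasible point $(\bar x,\bar\alpha)$ of the relaxation in [12] as follows. Let $\kappa$ bound the oscillation of the constraint residuals along $\bar x$ within a grid interval. Freeze $A$ and $b+\kappa\mathbf 1$ at one point of each interval, and let $\alpha_j$ be the interval average of $\bar\alpha$. The vanishing constraints ensure that $\alpha_j$ is supported on $S_j$. Every mode in $S_j^\varepsilon$ violates the constraint along $\bar x$ by at most $\varepsilon+2\kappa$. Each component of the integrated control error is monotone on each interval, so it suffices to bound it at the grid points.

**Theorem 2.3 (Bounds for Causal Rounding).**

a) *Let $0<\varepsilon<\frac12$, $W:=\lceil1/\varepsilon\rceil-1$, and $\ell:=W^{m+1}-(W-1)^{m+1}$. If $d\ge\ell$, then*
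$$
E(d,m,\varepsilon)\ \ge\ \frac12\left\lfloor\frac{d-1}{\ell-1}\right\rfloor^{\ell-1}.\tag{2.1}
$$

b) *Let $\varepsilon>0$ and $k:=\lceil2m/\varepsilon\rceil^m$. Then*
$$
E(d,m,\varepsilon)\ \le\ 6000\,d^3\ln(2d)\sum_{i=0}^{k-1}\binom{d-1}{i}2^i.\tag{2.2}
$$

c) *$E(d,m,0)=\frac12\,3^{d-1}$.*

**Corollary 2.4 (Growth Rates).** *For fixed $m$ and $0<\varepsilon<\frac12$, there are $C_1,C_2>0$ such that, for all $d\ge\ell$,*

$$
C_1d^{\ell-1}\le E(d,m,\varepsilon)\le C_2d^{k+2}\ln d,\qquad \ell-1\ge(2\varepsilon)^{-m},\quad k\le(3m/\varepsilon)^m.
$$

*For $m=1$, the exponents are $2\lceil1/\varepsilon\rceil-4$ and $\lceil2/\varepsilon\rceil+2$. Moreover, for $d>32$ and with absolute implied constants,*

$$
\ln E(d,1,\varepsilon)=\begin{cases}\Theta(\varepsilon^{-1}\ln(\varepsilon d))&\text{if }16/d\le\varepsilon<\frac12,\\ \Theta(d)&\text{if }0\le\varepsilon\le16/d.\end{cases}
$$

*Proof.* The first claims follow from (2.1), (2.2), and $\ell-1\ge W^m\ge(2\varepsilon)^{-m}$.

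Let $m=1$ and $\varepsilon d\ge16$. Then $2/(3\varepsilon)\le\ell-1<2/\varepsilon$, and the base in (2.1) is at least $\varepsilon d/4\ge\sqrt{\varepsilon d}$. The sum in (2.2) is at most $(\mathrm e\varepsilon d)^{2/\varepsilon}$, and $\ln d\le2\varepsilon^{-1}\ln(\varepsilon d)$. This settles the first range. The second follows from part c) and monotonicity in $\varepsilon$. □

## 3. Lower Bounds on the Rounding Error

In this section, we bound the error from below by counting breakpoints of parametric linear optimization problems. We then construct constraints with many breakpoints whose feasible sets are unaffected by the tolerance.

We first work with unit interval lengths and an arbitrary *schedule* $S_1,\dots,S_N$ of nonempty finite subsets of $\mathbb R^d$. A scheme may know the whole schedule. It receives the inputs $\alpha_j$ one at a time and must select $v_j\in S_j$. Given a finite family $\mathcal S$ of sets, a *pass* is a run of consecutive intervals in which every member of $\mathcal S$ occurs. Other sets may occur as well.

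The extreme point argument in the next proof goes back to Bárány [4].

**Lemma 3.1 (Breakpoints Force Error).** *Let $y,a\in\mathbb R^d$, and let $s_1,\dots,s_L$ be distinct real numbers. Assume that, for each $i$, the function $\langle y+s_ia,\cdot\rangle$ has exactly two maximizers on some member of $\mathcal S$. Let $u_i$ be their difference, and put $\mu:=\sum_i|\langle a,u_i\rangle|$.*

*For all $R,\delta>0$ there is $\Pi\in\mathbb N$ with the following property. On any schedule with $\Pi$ disjoint passes, every causal scheme that always keeps $\|e_n\|_\infty\le R$ has an input for which $|\langle a,e_n\rangle|\ge\mu/2-\delta$ for some $n$.*

*Proof.* Suppose that for every $\Pi$ there are a schedule and a scheme violating the claim. Let $\mathcal R_n$ be the closure of the set of errors $e_n$ that this scheme can produce, and let $K_n:=\operatorname{conv}\mathcal R_n$. By causality,

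$$
\mathcal R_{n-1}+\operatorname{conv}S_n\subseteq\mathcal R_n+S_n.\tag{3.1}
$$

Taking support functions gives $K_{n-1}\subseteq K_n$. The integral of $h_{K_n}$ over the unit sphere is therefore nondecreasing in $n$, and it is bounded in terms of $R$ and $d$. During some pass it grows by only $\mathcal O(1/\Pi)$.

Let $\Pi\to\infty$. Along a subsequence, the sets $K_n$ just before and just after that pass converge in the Hausdorff metric. The two limits are nested and their support functions have equal integrals, so they are the same set $K$.

For $S\in\mathcal S$, take an interval $n$ of the pass with $S_n=S$. Along a further subsequence, $\mathcal R_{n-1}$ converges to a compact set with convex hull $K$. This set contains all extreme points of $K$. Hence (3.1) yields

$$
x+\operatorname{conv}S\subseteq K+S\quad\text{for all }S\in\mathcal S\text{ and all extreme points }x\text{ of }K.\tag{3.2}
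$$

Fix $i$, put $\xi:=y+s_ia$, and let $v$ and $v+u_i$ be the two maximizers on $S$. Let $x$ be an extreme point of the face $K^\xi$ on which $\langle\xi,\cdot\rangle$ is maximal over $K$. For $0<\lambda<1$, (3.2) provides $v'\in S$ with $x+v+\lambda u_i-v'\in K$. This forces $\langle\xi,v'\rangle\ge\langle\xi,v\rangle$, so $v'\in\{v,v+u_i\}$. Thus

$$
x+\lambda u_i\in K^\xi\quad\text{or}\quad x-(1-\lambda)u_i\in K^\xi.
$$

As $x$ is extreme, the same alternative holds for all $\lambda$. By closedness, $K^\xi$ contains two points that differ by $u_i$.

Consequently, the subdifferential of the convex function $s\mapsto h_K(y+sa)$ at $s_i$ has length at least $|\langle a,u_i\rangle|$. Subdifferentials at distinct points have disjoint interiors. All of them lie in the interval $\{\langle a,x\rangle\mid x\in K\}$, whose length is at most $\mu-2\delta$ by our supposition. This is a contradiction. □

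For $a=\mathbf 1^1$ we may take $R=\mu/2$. The lemma then shows that *every* causal scheme has an input with $\|e_n\|_\infty\ge\mu/2-\delta$.

*Proof of Theorem 2.3 a).* Note that $W\ge2$ and $\varepsilon<1/W$.

*A system with a long edge.* Put $n_r:=W^r(W-1)^{m-r}$ for $0\le r\le m$, so that $\sum_rn_r=\ell$. Divide the coordinates of $z\in\{0,1\}^\ell$ into classes of sizes $n_0,\dots,n_m$, and let $\zeta_r$ count the ones of $z$ in class $r$. Define $B\in[-1,1]^{m\times\ell}$ by

$$
(Bz)_r:=\zeta_{r-1}-\frac{W-1}{W}\,\zeta_r,\qquad1\le r\le m.
$$

If $Bz=0$, then $\zeta_r=\zeta_0W^r/(W-1)^r$. Integrality of $\zeta_m$ forces $n_0$ to divide $\zeta_0$. Hence the binary solutions of $Bz=0$ are exactly $0$ and $\mathbf 1$.

Let $\beta:=B^\top\mathbf 1$. Its entries belong to $\{1,\,1/W,\,-(W-1)/W\}$ and sum to zero. All entries of $Bz$ are multiples of $1/W$, so

$$
\langle\beta,z\rangle\le-1/W\quad\text{if }Bz\le0\text{ and }z\notin\{0,\mathbf 1\}.\tag{3.3}
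$$

*Many placements of the system.* Put $D:=\lfloor(d-1)/(\ell-1)\rfloor$. Let $J_1:=\{1\}$, and let $J_2,\dots,J_\ell$ be disjoint subsets of $\{2,\dots,d\}$ of size $D$. For $U=(i_1,\dots,i_\ell)\in J_1\times\dots\times J_\ell$, define

$$
S_U:=\{v\in\Omega\mid B(v_{i_1},\dots,v_{i_\ell})^\top\le0\}.
$$

Every violation of these constraints is at least $1/W>\varepsilon$. A scheme with tolerance $\varepsilon$ must therefore select from $S_U$ itself.

*Distinct breakpoints.* Choose $y\in\mathbb R^d$ with $|y_i-\beta_q|<1/(4\ell W)$ for $i\in J_q$, and with $y_i=1$ outside the sets $J_q$. No entry of $y$ is zero. For a generic such choice, the numbers $s_U:=-\sum_{i\in U}y_i$ are distinct. They satisfy $|s_U|<1/(4W)$.

For $\xi:=y+s_U\mathbf 1^1$ we have

$$
\sum_{i\in U}\xi_i=0,\qquad\sum_{q=1}^\ell|\xi_{i_q}-\beta_q|<\frac1{2W}.
$$

By (3.3), the maximizers of $\langle\xi,\cdot\rangle$ on $S_U$ are all zero or all one on $U$, and both choices give the same value. Their other coordinates are determined by the signs of $y$. So there are exactly two maximizers, and they differ in the first coordinate.

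Lemma 3.1 applies with $a=\mathbf 1^1$ and $\mu=D^{\ell-1}$. Letting $\delta\to0$ proves (2.1). □

The constraints need not be adapted to the grid.

**Corollary 3.2 (One Problem for All Fine Grids).** *Under the assumptions of Theorem 2.3 a), let $\delta>0$. There is a piecewise constant $A:[0,T]\to[-1,1]^{m\times d}$ such that the following holds for the system $\dot x=v$, $A(t)v\le0$, on every sufficiently fine equidistant grid. Every deterministic causal scheme that violates the constraint by at most $\varepsilon$ has a feasible relaxed control for which*

$$
\max_t\|\bar x(t)-x(t)\|_\infty\ge\left(\tfrac12\left\lfloor\tfrac{d-1}{\ell-1}\right\rfloor^{\ell-1}-\delta\right)\bar\Delta.
$$

*Proof.* Let $A$ cycle $\Pi$ times through the systems defining the sets $S_U$. Let $S_j$ consist of the modes that are feasible throughout the $j$-th open grid interval. It contains $0$, and the scheme must select from it. On a fine grid, each constant piece of $A$ contains a whole interval, so the schedule has $\Pi$ disjoint passes. Apply Lemma 3.1 with piecewise constant relaxed controls. □

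## 4. Exchanging Controls Within the Tolerance

The lower bound rests on feasible modes that differ in about $\varepsilon^{-m}$ coordinates. In this section, we show that every difference of feasible modes can be broken into blocks of roughly that size in a useful way.

Fix $\varepsilon>0$, let $k=\lceil2m/\varepsilon\rceil^m$, and put

$$
G:=\{g\in\{-1,0,1\}^d\mid1\le|\operatorname{supp}g|\le k\}.
$$

A *block partition* of $u\in\{-1,0,1\}^d$ is a set of vectors in $G$ with disjoint supports and sum $u$. We consider a single interval with data $A,b$ and sets $S\subseteq S^\varepsilon$.

**Lemma 4.1 (Steinitz Lemma; Grinberg and Sevast'yanov [11]).** *Let $a_1,\dots,a_n\in\mathbb R^m$ have norm at most one, in any norm, and let $a$ be their sum. After a suitable reordering,*

$$
\Big\|\sum_{i\le j}a_i-\frac{j-m}{n}\,a\Big\|\le m\qquad\text{for }0\le j\le n.
$$

We combine this with the pigeonhole principle, as is done for proximity bounds in integer programming [9].

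**Lemma 4.2 (Nested Exchanges).** *For $w,w'\in S$ there are a block partition $I$ of $w'-w$ and a family $\mathcal Q$ of at most $d$ vectors, each a sum of members of $I$, such that*

1. *$w+q\in S^\varepsilon$ and $w'-q\in S^\varepsilon$ for all $q\in\mathcal Q$;*
2. *for all $\xi\in\mathbb R^d$,*
$$
\sum_{g\in I}|\langle\xi,g\rangle|\le|\langle\xi,w'-w\rangle|+2\sum_{q\in\mathcal Q}|\langle\xi,q\rangle|.
$$

*Proof.* Assume $w\ne w'$, and write $w'-w$ as a sum of $n\le d$ signed unit vectors with distinct supports, called flips. Order the flips by applying Lemma 4.1 to their images under $A$, in the maximum norm. Let $z_j$ be the sum of the first $j$ flips.

Partition $[-m,m]^m$ into $k$ cubes of side at most $\varepsilon$. Color flip $j$ by the cube containing $Az_{j-1}-\frac{j-1-m}{n}Az_n$. If flips $i<j$ have the same color, then $q:=z_{j-1}-z_{i-1}$ and $\lambda:=(j-i)/n$ satisfy $\|Aq-\lambda A(w'-w)\|_\infty\le\varepsilon$. Thus

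$$
A(w+q)\le(1-\lambda)Aw+\lambda Aw'+\varepsilon\mathbf 1\le b+\varepsilon\mathbf 1,
$$

and likewise $A(w'-q)\le b+\varepsilon\mathbf 1$. Both $w+q$ and $w'-q$ are binary.

Initially all flips are unassigned. While more than $k$ are unassigned, choose two flips $i<j$ of equal color among the first $k+1$ unassigned ones. Record the index range $[i,j-1]$ and add its vector $q$ to $\mathcal Q$. Assign the unassigned flips of this range to a new block. There are between $1$ and $k$ of them. When the loop ends, the remaining flips, if any, form a last block.

An earlier recorded range contains only assigned flips, hence neither $i$ nor $j$. It therefore lies inside $[i,j-1]$ or is disjoint from it. So each block formed in the loop equals the vector of its range minus the vectors of the maximal earlier ranges inside it. The last block equals $w'-w$ minus the vectors of the maximal recorded ranges. Each $q\in\mathcal Q$ occurs at most twice in these expressions, which proves the second claim. □

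Now let a direction $\xi\in\mathbb R^d$ be given. We look for a mode that gains in this direction over every feasible mode, by enough to pay for each block of the difference. Define

$$
\rho_\xi(u):=\min\Big\{\sum_{g\in I}|\langle\xi,g\rangle|\ \Big|\ I\text{ is a block partition of }u\Big\}.
$$

In the spirit of Ekeland's variational principle [10], we use $\rho_\xi$ as a penalty and choose

$$
(w',v)\in\operatorname*{argmax}_{(w',v)\in S\times S^\varepsilon}\ \Big\{\langle\xi,w'+v\rangle-\frac{\rho_\xi(v-w')}{4d}\Big\}.\tag{4.1}
$$

**Lemma 4.3 (Selection of a Mode).** *Let $v$ be given by (4.1). For every $w\in S$ there is a set $I\subseteq G$ with*

$$
|I|\le2d,\qquad w-v=\sum_{g\in I}g,\qquad\sum_{g\in I}|\langle\xi,g\rangle|\le14d\,\langle\xi,v-w\rangle.
$$

*Proof.* Put $\sigma:=\langle\xi,v-w\rangle$, $\tau:=\langle\xi,w'-w\rangle$, and $\rho:=\rho_\xi(v-w')$. Comparing the maximizer in (4.1) with the pairs $(w,w)$ and $(w',w')$ gives $\sigma\pm\tau\ge\rho/(4d)$. Hence

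$$
|\tau|\le\sigma,\qquad\rho\le4d\sigma.
$$

Let $I_1$ and $\mathcal Q$ be given by Lemma 4.2, and put $M:=\sum_{g\in I_1}|\langle\xi,g\rangle|$. Each $q\in\mathcal Q$ satisfies $\rho_\xi(\pm q)\le M$. Comparison with the pairs $(w,w+q)$ and $(w',w'-q)$ gives

$$
\langle\xi,q\rangle\le\sigma+\tau+\frac M{4d},\qquad-\langle\xi,q\rangle\le\sigma-\tau+\frac M{4d}.
$$

By Lemma 4.2, $M\le\sigma+2d\,(2\sigma+M/(4d))$, that is, $M\le(8d+2)\sigma$.

Let $I_2$ be a block partition of $v-w'$ that attains $\rho$. We have $w'-g\in\Omega$ for $g\in I_1$ and $w'+g\in\Omega$ for $g\in I_2$. No nonzero $g$ has both properties, so $I_1$ and $I_2$ are disjoint. The set $I:=-(I_1\cup I_2)$ has sum $w-v$, and $M+\rho\le14d\sigma$. □

## 5. A Rounding Scheme With Polynomial Error

In this section, we take $\xi$ to be the gradient of a hyperbolic cosine potential, a device due to Spencer [15]. Define

$$
\Phi(x):=\min\Big\{\sum_{g\in G}(\cosh t_g-1)\ \Big|\ \sum_{g\in G}t_g\,g=x\Big\},\qquad x\in\mathbb R^d.
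$$

The minimizer $t(x)$ is unique, and $\Phi$ is convex and coercive. Every subgradient $\xi$ of $\Phi$ at $x$ is a Lagrange multiplier and satisfies $\langle\xi,g\rangle=\sinh t_g(x)$ for all $g\in G$. Since $G$ spans $\mathbb R^d$, the subgradient is unique. Hence $\Phi$ is differentiable and

$$
\langle\nabla\Phi(x),g\rangle=\sinh t_g(x),\qquad g\in G.\tag{5.1}
$$

**Definition 5.1 (Rounding Scheme).** Let $\gamma:=1/(200d)$. On interval $n$, select as $v_n$ the mode $v$ given by (4.1) for $S_n$, $S_n^\varepsilon$, and $\xi=\nabla\Phi(\gamma e_{n-1}/\bar\Delta)$. Ties are broken by a fixed order.

The potential may increase slightly on an interval, so $\Phi$ alone does not give a bound that is uniform in $N$. We therefore bound it on a whole family of quotient spaces at once. This parallels the simultaneous bounds on sums of largest deviations in [12, §8]; see [1, 8] for other constructions of invariant convex sets.

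We first compare gradients at points with small Bregman distance

$$
\mathcal B(x',x):=\Phi(x')-\Phi(x)-\langle\nabla\Phi(x),x'-x\rangle.
$$

**Lemma 5.2 (Comparison of Gradients).** *Let $\emptyset\ne I\subseteq G$, $u:=\sum_{g\in I}g$, and $X(x):=\sum_{g\in I}\cosh t_g(x)$. If $\mathcal B(x',x)\le\gamma^2X(x)$, then*

$$
|X(x')-X(x)|\le2\gamma X(x),\qquad|\langle\nabla\Phi(x')-\nabla\Phi(x),u\rangle|\le2\gamma X(x).
$$

*Proof.* Write $t:=t(x)$, $t':=t(x')$, and $\eta:=\sum_{g\in I}|\sinh t_g'-\sinh t_g|$. By (5.1) and $|\cosh t'_g-\cosh t_g|\le|\sinh t'_g-\sinh t_g|$, both left-hand sides are at most $\eta$.

Put $M_g:=\max\{\cosh t_g,\cosh t'_g\}$, so that $\sum_{g\in I}M_g\le X(x)+\eta$. By (5.1),

$$
\mathcal B(x',x)=\sum_{g\in G}\int_{t_g}^{t'_g}(\sinh s-\sinh t_g)\,\mathrm ds\ \ge\ \sum_{g\in I}\frac{(\sinh t'_g-\sinh t_g)^2}{2M_g}.
$$

The inequality follows by inserting the factor $\cosh s/M_g\le1$ into each integral. The Cauchy–Schwarz inequality now gives $\eta^2\le2\gamma^2X(x)(X(x)+\eta)$. Since $\gamma\le\frac12$, this implies $\eta\le2\gamma X(x)$. □

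Let $\mathcal V$ be the finite family of subspaces spanned by subsets of $G$, including $\{0\}$. Define

$$
\theta:=(2d)^{10d},\qquad\lambda_j:=\sum_{i=j+1}^d\theta^i,\qquad\Phi_V(x):=\min_{z\in x+V}\Phi(z),
$$

$$
\mathcal K:=\{x\in\mathbb R^d\mid\Phi_V(x)\le\lambda_{\dim V}\text{ for all }V\in\mathcal V\}.
$$

The set $\mathcal K$ is compact and convex and contains $0$. If $\Phi(x)\le\lambda_0$, then $\mathrm e^{|t_g(x)|}\le4\theta^d+2\le\theta^{d+1}$ for all $g$. Therefore

$$
\Phi(x)\le\lambda_0\quad\Longrightarrow\quad\|x\|_\infty\le\nu\,(d+1)\ln\theta,\tag{5.2}
$$

where $\nu:=2\sum_{i<k}\binom{d-1}i2^i\le3^d$ is the number of vectors in $G$ that are nonzero in a given coordinate.

**Lemma 5.3 (Invariance).** *Let $x\in\mathcal K$, let $I\subseteq G$ with $|I|\le2d$, and put $u:=\sum_{g\in I}g$. If*

$$
\sum_{g\in I}|\langle\nabla\Phi(x),g\rangle|\le-14d\,\langle\nabla\Phi(x),u\rangle,\tag{5.3}
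$$

*then $x+\gamma u\in\mathcal K$.*

*Proof.* Suppose not, and let $y=x+\tau u$, $0\le\tau<\gamma$, be the last point of the segment in $\mathcal K$. As $\mathcal V$ is finite, there is $V\in\mathcal V$, of dimension $j$, such that $\Phi_V(y)=\lambda_j<\Phi_V(y+hu)$ for a sequence $h\downarrow0$. In particular $u\notin V$, so some $g\in I$ lies outside $V$.

Let $z$ minimize $\Phi$ on $y+V$. Then $\nabla\Phi(z)\perp V$. Since $\Phi(z+hu)\ge\Phi_V(y+hu)>\Phi(z)$ along the sequence, we have

$$
\langle\nabla\Phi(z),u\rangle\ge0.\tag{5.4}
$$

We contradict (5.4) in three steps, with $X$ as in Lemma 5.2.

*Step 1: $X(z)$ is large.* Let $z'$ minimize $\Phi$ on $y+V+\mathbb Rg$. Since $y\in\mathcal K$, we have $\Phi(z')\le\lambda_{j+1}$. Choose $s\in\mathbb R$ with $z-z'\in sg+V$. By convexity and (5.1),

$$
\theta^{j+1}\le\Phi(z)-\Phi(z')\le\langle\nabla\Phi(z),z-z'\rangle=s\sinh t_g(z)\le|s|\,X(z).
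$$

Take a basis of $V$ from $G$. Then $\operatorname{dist}(g,V)^2$ is a quotient of two Gram determinants. The numerator is a positive integer, and the denominator is at most $d^{d-1}$ by Hadamard's inequality. Applying (5.2) to $z$ and $z'$ gives

$$
|s|\le\frac{\|z-z'\|_2}{\operatorname{dist}(g,V)}\le2\,d^{d/2}\,3^d(d+1)\ln\theta.
$$

Using $\ln\theta\le10d^2$ and $d\ge2$, we obtain

$$
2|s|/\gamma^2\le1.6\cdot10^6\cdot d^4(d+1)\cdot(3\sqrt d)^d\le(2d)^{11+5+2d}\le\theta.
$$

It follows that

$$
\gamma^2X(z)\ge2\theta^j.\tag{5.5}
$$

*Step 2: $y$ is close to both $z$ and $x$.* Since $y-z\in V$ and $\Phi(y)\le\lambda_0$, (5.5) gives

$$
\mathcal B(y,z)=\Phi(y)-\Phi(z)\le\lambda_0-\lambda_j\le2\theta^j\le\gamma^2X(z).
$$

Adding $\tau$ to the entries of $t(x)$ indexed by $I$ yields a representation of $y$. Taylor's theorem and (5.1) then show

$$
\mathcal B(y,x)\le\tfrac12\tau^2\mathrm e^\tau X(x)\le\gamma^2X(x).
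$$

Lemma 5.2 thus applies to both pairs.

*Step 3: the sign of the derivative.* We have $(1-2\gamma)X(z)\le X(y)\le(1+2\gamma)X(x)$. Hence $X(z)\le2X(x)$, and $X(x)\ge\gamma^{-2}\ge4d$ by (5.5). From (5.3) and $|\sinh t|\ge\cosh t-1$ we get

$$
\langle\nabla\Phi(x),u\rangle\le-\frac{X(x)-2d}{14d}\le-\frac{X(x)}{28d}.
$$

The two gradient comparisons now yield

$$
\langle\nabla\Phi(z),u\rangle\le-\frac{X(x)}{28d}+2\gamma X(x)+2\gamma X(z)\le\Big(\frac6{200}-\frac1{28}\Big)\frac{X(x)}d<0.
$$

This contradicts (5.4). □

*Proof of Theorem 2.3 b).* Put $x_n:=\gamma e_n/\bar\Delta$, so that $x_0=0\in\mathcal K$. Assume $x_{n-1}\in\mathcal K$. By Lemmas 4.3 and 5.3,

$$
x_{n-1}+\gamma(w-v_n)\in\mathcal K\qquad\text{for every }w\in S_n.
$$

Since $\Delta_n\le\bar\Delta$, the point $x_n$ is a convex combination of these points and $x_{n-1}$. Hence $x_n\in\mathcal K$ for all $n$. By (5.2),

$$
\|e_n\|_\infty/\bar\Delta\le200d\cdot\nu(d+1)\cdot10d\ln(2d)\le3000\,d^3\ln(2d)\,\nu,
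$$

which is (2.2). □

*Remark 5.4.* The scheme selects $v_n$ without using $\alpha_n$ or $\Delta_n$. The lower bound, in contrast, allows a scheme to see $\alpha_n$ and all future constraints. For $m=1$, this additional information can therefore change the exponent only by an absolute constant.

## 6. The Optimal Constant for Exact Feasibility

In this section, we treat $\varepsilon=0$ and compare the result with sum-up rounding. The upper bound keeps one counter per direction, following [2, 4].

*Proof of Theorem 2.3 c).* Let $G_0$ contain one vector from each pair $\pm g$ in $\{-1,0,1\}^d\setminus\{0\}$. We maintain a representation $e_n=\sum_{g\in G_0}t_g\,g$ with $|t_g|\le\bar\Delta/2$.

On interval $n$, give each mode $w$ the mass $\mu_w:=\Delta_n\alpha_{n,w}$. While two modes have positive mass, name them $v,w$ so that $g=w-v\in G_0$. Perform one of the following operations:

- move the mass of $w$ to $v$ and add $\mu_w$ to $t_g$;
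- move the mass of $v$ to $w$ and subtract $\mu_v$ from $t_g$.

Both preserve $\sum_gt_g\,g+\sum_w\mu_ww$. Since $\mu_v+\mu_w\le\bar\Delta$, at least one keeps $|t_g|\le\bar\Delta/2$, and we choose such an operation. The last surviving mode lies in $S_n$ and is selected as $v_n$. Each coordinate is nonzero in $3^{d-1}$ members of $G_0$, so $\|e_n\|_\infty\le\frac123^{d-1}\bar\Delta$.

For the lower bound it suffices to take $m=1$. Choose $y\in\mathbb R^d$ with rationally independent entries. For $u\in\{-1,0,1\}^d$ with $u_1=1$, put $s_u:=-\langle y,u\rangle$ and $\xi:=y+s_u\mathbf 1^1$. The $3^{d-1}$ numbers $s_u$ are distinct. For an integer vector $g$, the value $\langle\xi,g\rangle=\langle y,g-g_1u\rangle$ vanishes exactly if $g=g_1u$.

Choose $v\in\Omega$ with $v+u\in\Omega$, and impose the constraint $\langle\xi,w\rangle\le\langle\xi,v\rangle$ on $w\in\Omega$, scaled by $1/\|\xi\|_\infty$. On its feasible set, $\langle\xi,\cdot\rangle$ is maximized exactly at $v$ and $v+u$. Lemma 3.1 applies with $a=\mathbf 1^1$ and $\mu=3^{d-1}$. □

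**Proposition 6.1 (Error of Sum-Up Rounding).** *For SUR-SOS-VC with deterministic causal tie breaking, the supremum of $\|e_n\|_\infty/\bar\Delta$ over all instances is at least $4^d/8$.*

*Proof.* The scheme selects a mode in the support of $\alpha_j$, and its multiplier deviations are bounded [12, Thm. 8.3]. Use a constraint that every mode satisfies. Apply Lemma 3.1 in the multiplier space $\mathbb R^\Omega$, where $\mathcal S$ consists of all pairs of unit vectors.

Put $a_v:=v_1$, so that the inner product of $a$ with the multiplier deviation is the first component of $e_n$. Let $y\in\mathbb R^\Omega$ have rationally independent entries. Each pair of modes $v,w$ with $v_1=0$ and $w_1=1$ gives its own breakpoint $s=y_v-y_w$. Hence $\mu=4^{d-1}$. □

*Remark 6.2.* Theorem 2.3 b) depends on the constraints being affine in the control. Let $v,v+u\in\Omega$ and $\operatorname{supp}u=\{i_1,\dots,i_r\}$. Put $z_i:=|w_i-v_i|$, which is affine in $w\in\Omega$. The quadratic constraint

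$$
\frac12\sum_{i\notin\operatorname{supp}u}z_i+\frac12\sum_{q<r}(z_{i_q}-z_{i_{q+1}})^2\le0
$$

admits only $v$ and $v+u$, even with a tolerance $\varepsilon<\frac12$. Switching one control changes its left-hand side by at most one. For constraints of this kind, the lower bound $\frac123^{d-1}$ therefore persists for all $\varepsilon<\frac12$.

## 7. Summary and Outlook

We have determined how far the causal rounding error of [12] can be reduced for constraints that are affine in $d$ binary controls. Under exact feasibility, the optimal deterministic constant is $3^{d-1}/2$. A fixed tolerance $0<\varepsilon<\frac12$ makes it polynomial in $d$. The exponent is $2/\varepsilon+\mathcal O(1)$ for one constraint and has order $\varepsilon^{-m}$ for fixed $m$.

These constants are uniform in the number of intervals, and the lower bounds use long schedules whose length we have not estimated. For $\varepsilon>0$, Corollary 3.2 uses constraints that jump in time. We make no such claim for fixed Lipschitz constraints as $\bar\Delta\to0$, and we have not treated randomized schemes. Problem (4.1) can be solved by enumeration with effort polynomial in $|\Omega|$. It remains open whether the same error is attainable with effort polynomial in $d$, and what the leading constant of the exponent is for $m\ge2$.
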